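\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}^n}
\newcommand{\PSD}{\mathcal{S}_+^n}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Directly extended and inexact ADMMs for DNNSDPs: non-convergence under adaptive parameters and a sharp condition on the inner sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

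\begin{abstract}
The directly extended three-block ADMM (alternating direction method of multipliers) is a standard solver for doubly nonnegative semidefinite programs (DNNSDPs). We show that it can fail on this class, and that tuning does not repair it. Given compact ranges in $(0,\infty)$ for the penalty parameter and in $(0,2)$ for the step-size, we construct a strictly feasible DNNSDP of order $20$ with a bounded feasible set and a unique solution. The iterates started from zero stay away from this solution, however the two parameters are changed from one iteration to the next. The same holds with any fixed number of inner sweeps and a proximal term proportional to the penalty. On larger matrices and without the proximal term, it holds even when the number of sweeps is also chosen adaptively below a given bound. Conversely, on strictly feasible DNNSDPs with bounded feasible sets, the inexact proximal ADMM of Shen and Pan needs only tolerances that tend to zero. Hence a nondecreasing number of sweeps makes their method solve all such problems if and only if it is unbounded. Their question on constant relative tolerances has a negative answer.
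\end{abstract}

\section{Introduction}\label{sec1}

Let $\mathbb{S}^n$ be the space of real symmetric $n\times n$ matrices. Let $\PSD$ and $\NN$ be its cones of positive semidefinite and of entrywise nonnegative matrices. Given a linear operator $\A$ on $\mathbb{S}^n$, a vector $b$ and a matrix $C$, we consider the doubly nonnegative semidefinite program (DNNSDP)
\begin{equation}\label{P}
 \min\big\{\ip{C}{X}\ |\ \A X=b,\ X\in\PSD,\ X\in\NN\big\}.
\end{equation}
Such problems arise as relaxations of stable set, quadratic assignment, clustering and binary quadratic problems. The dual of \eqref{P} is the three-block separable problem
\begin{equation}\label{D}
 \min\big\{\delta_{\NN}(Z)-\ip{b}{y}+\delta_{\PSD}(S)\ |\ Z+\A^*y+S=C\big\},
\end{equation}
where $\delta_\Omega$ is the indicator function of $\Omega$. With $H=Z+\A^*y+S-C$, its augmented Lagrangian is
\[
 L_\sigma(Z,y,S,X):=\delta_{\NN}(Z)-\ip{b}{y}+\delta_{\PSD}(S)+\ip{X}{H}+\frac{\sigma}{2}\|H\|^2 .
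\]
The directly extended ADMM minimizes $L_\sigma$ once in each of $Z,y,S$, and then replaces $X$ by $X+\tau\sigma H$. Wen, Goldfarb and Yin \cite{WGY10} built an efficient solver on this scheme, and it is the baseline in the numerical studies \cite{STY15,SP15}. In practice $\sigma$ is adjusted during the run.

\medskip

For general three-block problems the direct extension can diverge, as Chen, He, Ye and Yuan \cite{CHYY16} showed. Their examples lack the structure of \eqref{D}, where two coefficient operators are the identity and the nonlinear terms are indicators of two fixed cones. The closest result is due to Xu and Wang \cite{XW26}. For problems with two strongly convex quadratic blocks and an identity slack block they found periodic orbits, one of which is attracting and can be rewritten with three identity operators. They also gave a counterexample for each fixed small step-size. In these works the parameters are constant and the starting point is chosen with the example. We know of no counterexample within the class \eqref{D}, and of none that withstands adaptive parameters.

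\medskip

Several convergent alternatives exist. Hong and Luo \cite{HL17} use a small problem-dependent step-size under an error bound. Sun, Toh and Yang \cite{STY15} update $y$ both before and after $Z$. Shen and Pan \cite{SP15} treat $(Z,y)$ as one block, add a small proximal term, and repeat the sweep over $Z$ and $y$ until an absolute or a relative error criterion holds. Their theory needs summable tolerances, or square summable ones in the relative case. They close by asking whether the relative tolerance can be a constant. For general monotone operators such a relaxation of the proximal point criterion can fail \cite{SS99}, and the constant-tolerance ADMMs of \cite{EY18} modify the iteration. On the other hand, a constant problem-dependent number of sweeps is enough for strongly convex equality constrained quadratic programs \cite{CG20}. These results do not say what happens with the errors that actual sweeps produce on \eqref{D}.

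\medskip

This paper settles both questions. The main result, Theorem \ref{main}, gives one DNNSDP that defeats all parameter sequences in a prescribed range. It applies to the zero starting point, to the update orders of both \cite{WGY10} and \cite{SP15}, and to an open set of cost matrices. Theorem \ref{pos} goes in the other direction: tolerances that tend to zero arbitrarily slowly are enough. Together they give a necessary and sufficient condition on the inner sweeps (Corollary \ref{sharp}).

\medskip

The mechanism is simple to describe. On our problems the iteration contains a slow pair $(x,p)\in\mathbb{C}^2$, one primal and one dual, that behaves like
\[
 \dot x=Ap,\qquad \dot p=-B(1\mp i\epsilon)x,
\]
with $x$ kept in the unit disc by the semidefinite constraint. Tuning changes the positive numbers $A,B,\epsilon$. It cannot change the sign $\mp$, which is set by the order of the updates. A quantity close to the angular momentum therefore grows whenever $x$ is inside the disc. This is the classical instability caused by circulatory forces, and the quantity is a Chetaev function; see \cite{KM07,Khalil02}. The work lies in realizing this system inside a DNNSDP, uniformly over all parameter sequences and for all time.

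\medskip

Section \ref{sec2} fixes the notation, and Section \ref{sec3} states the method and its basic properties. Section \ref{sec4} proves the two theorems. Section \ref{sec5} applies them to the schemes of \cite{WGY10,SP15}, and Section \ref{sec6} lists what remains open.

\section{Notation and assumption}\label{sec2}

We use the Frobenius inner product and norm. We write $\Pi_\Omega$ for the projection onto a closed convex set $\Omega$, $(t)_+=\max(t,0)$, $\mathbf 1$ for a vector of ones, and $i$ for the imaginary unit. Put
\[
 \LL:=\{X\ |\ \A X=b\},\qquad \LL_0:=\ker\A ,
\]
so that the range of $\A^*$ is $\LL_0^\perp$. We call \eqref{P} \emph{regular} if it satisfies the following assumption.

\begin{assumption}\label{assump}
The operator $\A$ is surjective. The feasible set of \eqref{P} is bounded and contains a positive definite matrix $\widehat X$ with positive entries.
\end{assumption}

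By \cite[Corollaries 28.2.2 and 28.3.1]{Roc70}, a regular problem has a KKT point, that is, feasible points $X$ of \eqref{P} and $(Z,y,S)$ of \eqref{D} with $\ip XZ=\ip XS=0$. Boundedness gives $\LL_0\cap\PSD\cap\NN=\{0\}$. By separation, $\LL_0^\perp$ meets the interior of the dual cone $\NN+\PSD$. Hence there are
\begin{equation}\label{circ}
 Z^\circ\in{\rm int}\,\NN\ \ {\rm and}\ \ S^\circ\in{\rm int}\,\PSD\quad{\rm with}\quad Z^\circ+S^\circ\in\LL_0^\perp .
\end{equation}

\section{ADMMs with inner sweeps}\label{sec3}

The following scheme contains the methods that we study.

\bigskip
\noindent
\fbox{\parbox{0.96\textwidth}{{\bf SW-ADMM (ADMM with inner sweeps for \eqref{D})}
\begin{description}
\item[(S.0)] Fix order I ($Z$, then $y$) or order II ($y$, then $Z$). Set $(Z^0,y^0,S^0,X^0)=0$ and $k:=0$.
\item[(S.1)] Choose $\sigma_k,\tau_k>0$, $\varepsilon_k\ge0$ and an integer $m_k\ge1$. Starting from $(Z^k,y^k)$, perform $m_k$ sweeps of exact alternating minimization, in the fixed order, on
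\[
 \phi_k(Z,y):=L_{\sigma_k}(Z,y,S^k,X^k)+\frac{\varepsilon_k}{2}\|Z-Z^k\|^2 .
\]
Call the result $(Z^{k+1},y^{k+1})$.
\item[(S.2)] Let $S^{k+1}$ minimize $L_{\sigma_k}(Z^{k+1},y^{k+1},\cdot,X^k)$.
\item[(S.3)] Set $X^{k+1}=X^k+\tau_k\sigma_kH^{k+1}$, where $H^k:=Z^k+\A^*y^k+S^k-C$.
\item[(S.4)] Increase $k$ by one and return to (S.1).
\end{description}}}
\bigskip

For an integer $K\ge2$, we call the parameters \emph{$K$-bounded} if for all $k$
\[
 K^{-1}\le\sigma_k\le K,\qquad K^{-1}\le\tau_k\le2-K^{-1},\qquad \varepsilon_k\le K,\qquad m_k\le K .
\]
We consider $K$-bounded parameters of two kinds:
\begin{itemize}
\item[\bf(B1)] $m_k$ and $\varepsilon_k/\sigma_k$ do not depend on $k$ for $k\ge K$;
\item[\bf(B2)] $\varepsilon_k=0$ for all $k$, and $m_k$ is arbitrary.
\end{itemize}
In both cases $\sigma_k$ and $\tau_k$ are arbitrary. They may depend on the iterates, the data or the solution.

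In order I with constant $\sigma,\varepsilon$, let $y^{(j)}$ be the value of $y$ after $j$ sweeps of iteration $k$. Then $\xi^{k+1}:=\sigma\A^*(y^{(m_k)}-y^{(m_k-1)})$ satisfies $(\xi^{k+1},0)\in\partial\phi_k(Z^{k+1},y^{k+1})$. Put $\|(Z,y)\|_{\mathcal T}^2:=\sigma\|Z+\A^*y\|^2+\varepsilon\|Z\|^2$. The error criteria of \cite{SP15}, without their summability requirement, read
\begin{itemize}
\item[\bf(C1)] $\|\xi^{k+1}\|\le\mu_{k+1}$;
\item[\bf(C2)] $\|\xi^{k+1}\|\le\mu_{k+1}\|(Z^{k+1}-Z^k,y^{k+1}-y^k)\|_{\mathcal T}$.
\end{itemize}

\begin{remark}
(a) With $m_k=1$ and $\varepsilon_k=0$, order I is the method ADMM3d of \cite{SP15} and order II is the scheme of \cite{WGY10}. Order I with $\varepsilon>0$ is \cite[Algorithm 5.1]{SP15} with its inner solver.

\noindent(b) The matrices $Z^k,\A^*y^k,S^k,X^k$ depend on $(\A,b)$ only through $\LL$. In \cite{SP15} the right side of (C2) has an extra positive factor. It depends only on $\sigma$ and $\varepsilon$ once $\A$ is scaled so that $\lambda_{\min}(\A\A^*)=1$, and we absorb it into $\mu_{k+1}$.
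\end{remark}

We follow iteration $k$ through the \emph{running matrix} $W:=X^k+\sigma_k(Z+\A^*y+S-C)$, where $Z,y,S$ have their current values. It starts at $X^k+\sigma_kH^k$, and we denote its final value by $R^k$. Put $\pi_k:=\sigma_k/(\sigma_k+\varepsilon_k)$.

\begin{lemma}\label{steps}
A $Z$-step replaces $Z$ by $\Pi_{\NN}\big(Z^k+\pi_k(Z-Z^k-W/\sigma_k)\big)$. A $y$-step replaces $W$ by $\Pi_{\LL}(W)$. The $S$-step gives $\sigma_kS^{k+1}=\Pi_{\PSD}(\sigma_kS^k-W)$. Moreover,
\begin{equation}\label{filter}
 X^{k+1}=(1-\tau_k)X^k+\tau_kR^k,\qquad H^{k+1}=(R^k-X^k)/\sigma_k .
\end{equation}
\end{lemma}
\begin{proof}
The formulas for $Z$ and $S$ follow by completing the square. A $y$-step changes $W$ by an element of $\LL_0^\perp$, and its optimality condition is $\A W=b$. Finally, $R^k=X^k+\sigma_kH^{k+1}$ gives \eqref{filter}.
\end{proof}

The next lemma converts a number of sweeps into a relative tolerance, uniformly in the problem.

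\begin{lemma}\label{contr}
In order I with constant $\sigma,\varepsilon>0$, criterion (C2) holds with $\mu_{k+1}=\Gamma\pi^{m_k}$, where $\pi=\sigma/(\sigma+\varepsilon)$ and $\Gamma$ depends only on $\sigma$ and $\varepsilon$.
\end{lemma}
\begin{proof}
Let $P^j=\A^*y^{(j)}$ and $m=m_k$. By Lemma \ref{steps}, the new $Z$ is a $\pi$-Lipschitz function of $P^{j-1}$, and $P^j$ is a $1$-Lipschitz function of the new $Z$. So $P^j$ is an orbit of a $\pi$-contraction, with fixed point $P^\infty$, and
\[
 \|P^m-P^{m-1}\|\le2\pi^{m-1}\|P^0-P^\infty\|\le\frac{2\pi^{m-1}}{1-\pi}\|P^m-P^0\| .
\]
It remains to use $\|\A^*y\|\le(\sigma^{-1/2}+\varepsilon^{-1/2})\|(Z,y)\|_{\mathcal T}$.
\end{proof}

\section{Convergence analysis of the SW-ADMM}\label{sec4}

We first construct the counterexamples and then analyze the method on them. The last subsection treats vanishing tolerances and is independent of the first two.

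\subsection{A family of DNNSDPs}

Fix $K\ge2$. Take $d=4$ for (B1) and $d=36K^8$ for (B2), and set
\[
 c=d^{-1/2},\quad \alpha=1-c^2\ge\tfrac34,\quad Q=36K^5,\quad \beta=\frac{4Q(1+K^2)}{c\,\alpha^K},\quad \rho=\frac{8K\beta}{c}.
\]
Let $\eta\in(0,\frac12]$ be rational and put $\theta=\eta^2$. \emph{Until the end of Subsection \ref{sub42}, constants in $O(\cdot)$ depend only on $K$, and $\eta$ is sufficiently small in terms of $K$.}

Let $J\in\mathbb{S}^d$ have ones on the antidiagonal and zeros elsewhere. Let $v\in\mathbb{R}^d$ be the unit vector obtained by repeating $c\,(1,-1,-1,1)$. Define
\[
 N=cJ,\qquad G=vv^T,\qquad F=N-cG,\qquad M=2\cdot\mathbf 1\mathbf 1^T+(I-J)+d(I-G).
\]
Since $Jv=v$ and $\mathbf 1^Tv=0$, we have
\[
 \|N\|=\|G\|=1,\quad \ip NG=c,\quad \ip FG=0,\quad \|F\|^2=\alpha,\quad Fv=Mv=0 .
\]
The matrix $M$ vanishes on the antidiagonal, and its other entries are at least $1$.

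Let $n=4+4d$. We split matrices in $\mathbb{S}^n$ into a diagonal block $0$ of order $4$ and diagonal blocks $1,\dots,4$ of order $d$. Write $N_j,G_j,F_j$ for $N,G,F$ placed in block $j$, and put $N_\Sigma=\sum_jN_j$ and $G_\Sigma=\sum_jG_j$. A position is \emph{free} if it is not on the antidiagonal of one of the blocks $1,\dots,4$. For $t\in\mathbb{R}$ and $x\in\mathbb{C}$, let $D(t,x)$ be zero except for block $0$, which is
\[
 U\begin{bmatrix}t+\re x&\im x\\ \im x&t-\re x\end{bmatrix}U^T,\qquad
 U^T=\frac12\begin{bmatrix}1&-1&1&-1\\1&1&-1&-1\end{bmatrix}.
\]
For $a\in\mathbb{C}$ put $F[a]=\sum_{j=1}^4\re(i^ja)F_j$, and define $G[a]$ and $N[a]$ in the same way. Then
\[
 \|D(0,x)+F[a]+G[\psi]\|^2=2\big(|x|^2+\alpha|a|^2+|\psi|^2\big).
\]
The \emph{coordinates} $(W_x,W_a,W_\psi)\in\mathbb{C}^3$ of $W\in\mathbb{S}^n$ are the values $(x,a,\psi)$ of its orthogonal projection onto the space of these matrices. For example, $N[z]$ has coordinates $(0,z,cz)$.

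Let $X^*$ have diagonal blocks $I+2\cdot\mathbf 1\mathbf 1^T,\rho M,\rho M,\rho M,\rho M$, and all remaining entries equal to $1$. The matrices $X^*,N_\Sigma,G_\Sigma$ have zero coordinates. Choose a rational surjective $\A$ and a rational $b$ with
\begin{equation}\label{L}
 \LL=\big\{X^*+\vartheta G_\Sigma+D(0,x)+F[\theta x+i\eta\psi]+G[\psi]\ \big|\ \vartheta\in\mathbb{R},\ x,\psi\in\mathbb{C}\big\}.
\end{equation}
Note that $X^*\in\LL_0^\perp$. Finally, let $C$ be any matrix with
\begin{equation}\label{C}
 \|C-C_0+D(0,\theta)\|\le\theta^2,\qquad{\rm where}\quad C_0=\beta(N_\Sigma+G_\Sigma)-X^* .
\end{equation}

\begin{lemma}\label{proj}
Let $V=D(t,x)+\sum_j(f_jF_j+g_jG_j)$ with all $|f_j|\le\rho/2$.
\begin{description}
\item[(a)] On the antidiagonal of block $j$, the matrix $\chi X^*+V$ agrees with $(\alpha f_j+cg_j)N_j$. If $\chi\ge\frac12$, $|t|+|x|\le\frac32$ and all $|g_j|\le\rho/2$, its free entries are at least $\frac14$.
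\item[(b)] Six eigenvalues of $X^*+V$ are $g_1,\dots,g_4$ and $1+t\pm|x|$, and the others are positive. If $t\ge-1$, then
\[
 \Pi_{\PSD}(-X^*-V)=\sum_j(-g_j)_+G_j+\tfrac12(|x|-1-t)_+\,D(1,-x/|x|),
\]
where the last term is zero for $x=0$.
\item[(c)] The coordinates of any element of $\LL_0^\perp$ are a complex multiple of $(\theta,-1/\alpha,-i\eta)$. The matrix $\Pi_{\LL}(W)$ has $\vartheta=\frac14\ip W{G_\Sigma}$ and coordinates
\[
 (W_x,W_a,W_\psi)+\frac{W_a-\theta W_x-i\eta W_\psi}{\theta^2+\alpha^{-1}+\eta^2}\,(\theta,-1/\alpha,-i\eta).
\]
\end{description}
\end{lemma}
\begin{proof}
(a) On the antidiagonal $G$ agrees with $cN$. The free entries of $F$ and $G$ have modulus at most $\frac14$. The entries of $D(t,x)$ have modulus at most $(|t|+|x|)/2$.

(b) The copy of $v$ in block $j$ is an eigenvector with eigenvalue $g_j$. The range of $U$ in block $0$ is invariant, with eigenvalues $1+t\pm|x|$ and eigenprojections $\frac12D(1,\pm x/|x|)$. For the remaining eigenvalues, write
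\[
 X^*=\mathbf 1\mathbf 1^T+{\rm Diag}\big(I+\mathbf 1\mathbf 1^T,\ \rho M-\mathbf 1\mathbf 1^T,\ \dots,\ \rho M-\mathbf 1\mathbf 1^T\big)
\]
and use $\rho M-\mathbf 1\mathbf 1^T\succeq\rho d(I-G)$ and $\|F\|\le1$.

(c) The space $\LL_0$ is the orthogonal sum of $\mathbb{R}G_\Sigma$ and the complex hyperplane $a-\theta x-i\eta\psi=0$ of the coordinate space. The stated vector is normal to this hyperplane for the weights $(1,\alpha,1)$.
\end{proof}

\begin{lemma}\label{reg}
The problem defined by \eqref{L} and \eqref{C} is regular, and $X^*$ is its only optimal solution.
\end{lemma}
\begin{proof}
By Lemma \ref{proj}, $X^*$ is feasible and we may take $\widehat X=X^*+G_\Sigma$. Let $X$ be feasible and written as in \eqref{L}. The inequalities $\ip X{G_j}\ge0$ and $\ip X{N_j}\ge0$ give
\[
 |\psi|\le\sqrt2\,\vartheta,\qquad |\alpha\theta x+(c+i\alpha\eta)\psi|\le\sqrt2\,c\,\vartheta .
\]
Hence $\theta|x|\le3\vartheta$ and $\|X-X^*\|\le5\vartheta/\theta$. The average of blocks $1,\dots,4$ of $X$ is $\rho M+\vartheta G$. It is nonnegative while $G$ has a negative entry, so $\vartheta$ is bounded, and so is the feasible set. Finally,
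\[
 \ip C{X-X^*}\ge4\beta\vartheta-2\theta|x|-\theta^2\|X-X^*\|\ge(4\beta-8)\vartheta ,
\]
which is positive unless $X=X^*$.
\end{proof}

\subsection{Non-convergence of the SW-ADMM with (B1) or (B2)}\label{sub42}

Fix an order and $K$-bounded parameters satisfying (B1) or (B2). We name the coordinates
\[
 x_k=X^k_x,\quad a_k=X^k_a,\quad h_k=H^k_a,\quad \hat a_k=R^k_a,\quad z_k=Z^k_a,\quad s_k=S^k_\psi ,
\]
and put $w_k=a_k+\sigma_kh_k$. Since $|1-\tau_k|\le1-K^{-1}$, equation \eqref{filter} shows that for $k\ge1$ both $X^k$ and $H^k$ are combinations of $R^0,\dots,R^{k-1}$ in which $R^l$ has coefficient $O((1-K^{-1})^{k-l})$. The coefficients in $X^k+\sigma_kH^k$ sum to
\[
 \chi_k=1-\prod_{l<k}(1-\tau_l)+\frac{\sigma_k}{\sigma_{k-1}}\prod_{l<k-1}(1-\tau_l)=1+O\big((1-K^{-1})^k\big).
\]
The first lemma describes the initial phase.

\begin{lemma}\label{init}
There is $k_0\ge K$, depending only on $K$, such that $\chi_k\ge\frac12$ for $k\ge k_0$ and the following hold.
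\begin{description}
\item[(a)] For $l<k_0$ we have $\hat a_l=O(\theta^2)$ and
\begin{equation}\label{Rform}
 R^l=X^*+D(t_l,R^l_x)+\textstyle\sum_jf_{lj}F_j ,\quad\text{where in order I the sum equals } F[\hat a_l],
\end{equation}
with $t_l,R^l_x=O(\theta)$ and $f_{lj}=O(1)$.
\item[(b)] $Z^{k_0}$ vanishes at the free positions and is entrywise at least $3QN_\Sigma$. The matrix $S^{k_0}$ is a combination of $G_1,\dots,G_4$ with coefficients at least $3Q$. Also $z_{k_0},s_{k_0}=O(\theta^2)$.
\end{description}
\end{lemma}
\begin{proof}
We first compute the reference run, which has the same parameters and the cost $C_0$.

In iteration $0$ the running matrix starts at $\sigma_0X^*-\sigma_0\beta(N_\Sigma+G_\Sigma)$. By Lemmas \ref{steps} and \ref{proj}, $Z=zN_\Sigma$ throughout for a real $z$, and each $y$-step returns $X^*-\sigma_0eG_\Sigma$ with $e=(1+c)\beta-cz$. The first $Z$-step of order I gives $z=\pi_0(1+c)\beta$. A $Z$-step after a $y$-step replaces $z$ by $\pi_0(z+ce)$, so it multiplies $e$ by at least $\alpha$. Thus after each $Z$-step
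\[
 \alpha^K\beta\le e\le2\beta,\qquad \pi_0c\,\alpha^K\beta\le z\le2\beta/c .
\]
All coefficients $f_j,g_j$ are therefore at most $\rho/4$ in modulus, which justifies the use of Lemma \ref{proj}. The $S$-step gives $S^1=eG_\Sigma$, and $z,e\ge4Q$. We get $R^0=X^*$ in order I. In order II, $R^0-X^*$ is a multiple of $\sum_jF_j\in\LL_0^\perp$.

In later iterations each $y$-step returns $X^*$, the matrix $S$ does not change, and $R^k=X^*$. In order II, $Z$ does not change either. In order I, $Z=zN_\Sigma+\zeta X^*$, and a $Z$-step replaces $\zeta$ by
\[
 \big(\zeta_k+\pi_k(\zeta-\zeta_k-\chi/\sigma_k)\big)_+ .
\]
Here $\zeta_k$ belongs to $Z^k$, and $\chi$ is $\chi_k$ in the first sweep and $1$ afterwards. So $\zeta$ grows by $O(1)$ per iteration, and $\zeta_{k+1}\le(\zeta_k-\frac1{4K})_+$ once $\chi_k\ge\frac12$. Hence we can choose $k_0\ge K$, depending only on $K$, with $\zeta_{k_0-1}=0$ and $\chi_k\ge\frac12$ for $k\ge k_0-1$. In iteration $k_0-1$ every $Z$-step then projects a matrix whose free entries are at most $-\frac1{8K}$. In order II this is true in all iterations.

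Now consider the actual run. Every step is Lipschitz in the current matrices and in $C$, with constant $O(1)$. Since $C-C_0=O(\theta)$, the two runs differ by $O(\theta)$ during the first $k_0$ iterations. So the free entries of $Z^{k_0}$ vanish, and in order II every $Z$ so far lies in the span of the $N_j$. In both orders Lemma \ref{proj}(b) applies inductively to each $S$-step. This gives \eqref{Rform} and the form of $S^{k_0}$.

On blocks $1,\dots,4$ we have $C-C_0=O(\theta^2)$. The updates of these blocks involve the other entries only through the term $\theta W_x$ in Lemma \ref{proj}(c). Hence the runs differ there by $O(\theta^2)$. All coordinates vanish in the reference run, so $\hat a_l,z_{k_0},s_{k_0}=O(\theta^2)$.
\end{proof}

To state the reduced dynamics, put
\[
 r_k=\alpha\pi_k\in\big[\tfrac1{2K^2},1\big),\qquad \Sigma_k=r_k+r_k^2+\dots+r_k^{m_k},\qquad B_k=\frac{\alpha\Sigma_k}{\sigma_k}\in\big[\tfrac1{3K^3},K^2\big].
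\]
Let $\kappa=r_K^{m_K}$ under (B1) and $\kappa=1$ under (B2). Under (B2), $1-r_k^{m_k}\le Kc^2$. So in both cases
\begin{equation}\label{kappa}
 (2K^2)^{-K}\le\kappa\le1,\qquad |r_k^{m_k}-\kappa|\le\frac{\kappa}{36K^7}\quad(k\ge K).
\end{equation}
The slow dual variable is
\[
 p_k:=1+\alpha(z_k-\kappa h_k)\ \ \text{in order I},\qquad p_k:=1+\alpha z_k\ \ \text{in order II}.
\]
By Lemma \ref{init}, $x_{k_0}=O(\theta)$ and $p_{k_0}=1+O(\theta^2)$. Below, upper signs refer to order I and lower signs to order II.

\begin{proposition}\label{red}
Let $k\ge k_0$, and suppose that $|p_l|\le Q+4$ for $k_0\le l\le k$. Then $Z^k,\A^*y^k,S^k,X^k$ are $O(1)$, we have $|x_k|\le1+O(\theta)$, and
\begin{align}
 x_{k+1}&=(1-\nu_k)x_k+\theta\tau_k\sigma_kp_k+O(\theta^2),\label{xrec}\\
 p_{k+1}&=p_k-\theta B_k\big(1\mp i\eta c\kappa(1+e_k)\big)x_k+O(\theta^2).\label{prec}
\end{align}
Here $e_k\in\mathbb{C}$ with $|e_k|\le\frac12$, $0\le\nu_k=O(\theta)$, and $\nu_k=0$ if $|x_k|\le\frac34$.
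\end{proposition}
\begin{proof}
Put $\Lambda=10K^2(Q+4)$. In Steps 1--3 we prove the following statements by induction on $k$. They hold at $k_0$ by Lemma \ref{init}.
\begin{itemize}
\item[(i)] $Z^k=Z^{k_0}+N[z_k-z_{k_0}]$ and $S^k=S^{k_0}+G[s_k-s_{k_0}]+\lambda_kD(1,-\omega_k)$, with $|\omega_k|=1$.
\item[(ii)] $|x_k|\le1+\Lambda\theta$ and $0\le\lambda_k\le2K\Lambda\theta$.
\item[(iii)] For $k_0\le l<k$, equation \eqref{Rform} holds with the sum equal to $F[\hat a_l]$, with $|\hat a_l|\le2\theta$, and with $t_l=\sigma_l(\lambda_{l+1}-\lambda_l)$.
\end{itemize}
The bounds in (ii) and (iii) are explicit, so the constants in $O(\cdot)$ do not grow with $k$. We drop the index $k$ from $\sigma,\tau,\pi,m,r,\Sigma,x,w$.

\medskip\noindent
\emph{Step 1: the start of the iteration.} By (iii) and \eqref{filter}, $a_k,h_k,w=O(\theta)$, and $X^k$ and $H^k$ are orthogonal to every $G_j$. Write the coordinates of $\A^*y^k$ as $q(\theta,-1/\alpha,-i\eta)$. Those of $Z^k$ are $(0,z_k,cz_k)$, because $Z^k$ vanishes at the free positions. Taking coordinates in the definition of $H^k$ gives, up to $O(\theta^2)$,
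\begin{equation}\label{Hc}
 H^k_x=\theta(1+q)-\lambda_k\omega_k,\qquad h_k=z_k-q/\alpha,\qquad 0=cz_k+s_k-i\eta q .
\end{equation}
Thus $1+q=p_k+O(\theta)$ and $|z_k|,|s_k|\le2Q$, and the iterates are $O(1)$. By Lemma \ref{init}(b), changes of size $O(\theta)$ leave the non-free entries of $Z^k$ and the coefficients of the $G_j$ in $S^k$ positive.

\medskip\noindent
\emph{Step 2: the sweeps.} The running matrix starts orthogonal to $G_\Sigma$, with coordinates $(x+O(\theta),w,0)$. In order I it equals $\chi_kX^*+D(O(\theta),x+O(\theta))+F[w]$. We apply Lemma \ref{proj}(a) and (c) to the at most $2K$ steps in turn. The coordinates $W_a,W_\psi$ stay $O(\theta)$, and $W_x$ changes by $O(\theta^2)$. Each $y$-step has $\vartheta=0$. Also $Z=Z^k+N[u]/\sigma$ with $u=O(\theta)$, and a $Z$-step acts by
\begin{equation}\label{ustep}
 u\ \leftarrow\ \pi(u-\alpha W_a-cW_\psi).
\end{equation}
A $y$-step does not change $W_\psi-i\eta\alpha W_a$. Hence throughout the sweeps
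\[
 W_\psi-i\eta\alpha W_a=-i\eta\alpha w+(c-i\eta\alpha)u .
\]
After a $y$-step we also have $W_a=\theta x+i\eta W_\psi+O(\theta^2)$. Solving these two equations, and recalling that $\eta^2=\theta$, we obtain
\begin{equation}\label{aftery}
 W_a=\theta x+i\eta cu+O(\theta^2),\qquad W_\psi=cu+i\eta\alpha(\theta x-w-u)+O(\theta^2).
\end{equation}
Let $u_j$ be the value of $u$ after $j$ sweeps. By \eqref{ustep} and \eqref{aftery}, a $Z$-step that follows a $y$-step gives
\begin{equation}\label{urec}
 u_j=r\big(u_{j-1}-\theta x-i\eta c(\theta x-w)\big)+O(\theta^2).
\end{equation}
In order II this holds for $j\ge1$, with $u_0=0$. In order I it holds for $j\ge2$, with $u_1=-rw$.

\medskip\noindent
\emph{Step 3: the $S$-step.} Lemma \ref{proj}(b) applies to $W-\sigma S^k$, in which all $g_j$ are negative. So the $S$-step removes $G[W_\psi]$ from $W$ and leaves $W_a$ unchanged. This proves (i) and the form of $R^k$ in (iii), with
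\begin{equation}\label{ahat}
 \hat a_k=\begin{cases}\theta x+i\eta cu_m+O(\theta^2)&\text{in order I},\\
 \theta x+u_m-u_{m-1}+O(\eta\theta)=(1-r^m)\theta x+O(\eta\theta)&\text{in order II}.\end{cases}
\end{equation}
In particular $|\hat a_k|\le2\theta$. By \eqref{Hc}, the $x$-coordinate of $W-\sigma S^k$ is $\tilde x=x+\sigma\theta p_k+O(\theta^2)$. Lemma \ref{proj}(b) with $t=-\sigma\lambda_k$ gives
\begin{equation}\label{lam}
 \sigma\lambda_{k+1}=\tfrac12\big(|\tilde x|-1+\sigma\lambda_k\big)_+,\qquad R^k_x=\tilde x-\sigma\lambda_{k+1}\omega_{k+1}.
\end{equation}
Since $|\tilde x|-1\le2\Lambda\theta$, we get $\lambda_{k+1}\le\frac12\lambda_k+K\Lambda\theta\le2K\Lambda\theta$. If $\lambda_{k+1}>0$, then $|\tilde x|=1+O(\theta)$ and $\omega_{k+1}=\tilde x/|\tilde x|=x+O(\theta)$. Now \eqref{filter} yields \eqref{xrec} with $\nu_k=\tau\sigma\lambda_{k+1}$, which has the stated properties.

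It remains to bound $x_{k+1}$. We have $|\theta\tau\sigma p_k|\le2K(Q+4)\theta$. If $|x|\le1+\frac12\Lambda\theta$, then \eqref{xrec} gives $|x_{k+1}|\le1+\Lambda\theta$ at once. Otherwise \eqref{lam} gives
\[
 \nu_k\ge\frac{1}{2K}\Big(\frac\Lambda2-K(Q+4)\Big)\theta-O(\theta^2)\ge\frac94K(Q+4)\theta-O(\theta^2),
\]
so $|x_{k+1}|\le|x|$. This completes the induction.

\medskip\noindent
\emph{Step 4: the memory term.} Let $|a_*|\le1$, $0\le\delta\le1$ and $E\in\{\eta\theta,\theta^2\}$. Suppose that
\[
 |\hat a_l-a_*\theta x_l|\le\delta\theta|x_l|+O(E)\quad\text{for all } l<k .
\]
For $l<k_0$ this is automatic by Lemma \ref{init}(a). We know that $a_0=x_0=0$, that $a_{l+1}=(1-\tau_l)a_l+\tau_l\hat a_l$, and that $x_{l+1}-x_l=O(\theta)$. Summing the geometric series gives $|a_k-a_*\theta x_k|\le2K\delta\theta|x_k|+O(E)$, and likewise at $k-1$. Since $h_k=(\hat a_{k-1}-a_{k-1})/\sigma_{k-1}$, it follows that
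\begin{equation}\label{track}
 |h_k|\le3K^2\delta\theta|x_k|+O(E),\qquad |w_k-a_*\theta x_k|\le4K^3\delta\theta|x_k|+O(E).
\end{equation}

\medskip\noindent
\emph{Step 5: proof of \eqref{prec} in order II.} By \eqref{ahat} and \eqref{kappa}, we may use \eqref{track} with $a_*=1-\kappa$, $\delta=\kappa/(36K^7)$ and $E=\eta\theta$. This gives $\theta x-w=\kappa(1+e_k)\theta x+O(\eta\theta)$ with $|e_k|\le\frac12$. By \eqref{urec},
\[
 u_m=-\Sigma\big(1+i\eta c\kappa(1+e_k)\big)\theta x+O(\theta^2).
\]
As $p_{k+1}-p_k=\alpha u_m/\sigma$, this is \eqref{prec}.

\medskip\noindent
\emph{Step 6: proof of \eqref{prec} in order I.} By \eqref{ahat}, we may use \eqref{track} with $a_*=1$, $\delta=0$ and $E=\eta\theta$. Thus $w=\theta x+O(\eta\theta)$. Then \eqref{urec} and \eqref{ahat} give
\[
 u_m=-\Sigma\theta x-r^m(w-\theta x)+O(\theta^2),\qquad \hat a_k=(1-i\eta c\Sigma)\theta x+O(\theta^2).
\]
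The same holds at all earlier indices from $k_0$ on. So \eqref{track} applies again with $\delta=\eta cK$ and $E=\theta^2$, and
\[
 |h_k|,\ |h_{k+1}|\le3K^3\eta c\,\theta|x|+O(\theta^2).
\]
By \eqref{filter}, $w=\hat a_k-\sigma(h_{k+1}-h_k)$. Substituting this into $z_{k+1}-z_k=u_m/\sigma$ yields
\[
 p_{k+1}-p_k=-\theta B_k(1-i\eta cr^m)x+\alpha(r^m-\kappa)(h_{k+1}-h_k)+O(\theta^2).
\]
By \eqref{kappa} and $B_k\ge1/(3K^3)$, this is \eqref{prec} with $|e_k|\le(1+18K^6)/(36K^7)\le\frac12$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $K\ge2$ be an integer. Put $n=20$ in case (B1) and $n=144K^8+4$ in case (B2). There exist rational data $\A,b,X^*$, a nonempty open set $\mathcal C\subset\mathbb{S}^n$ and a number $\epsilon_0>0$ with the following property. For every $C\in\mathcal C$, problem \eqref{P} is regular and has the unique solution $X^*$. For both orders and for every $K$-bounded parameter sequence of the given case, the iterates of the SW-ADMM are bounded, $\{X^k\}$ does not converge, and
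\[
 \liminf_{k\to\infty}\|X^k-X^*\|\ge\epsilon_0,\qquad \limsup_{k\to\infty}\|X^k-X^*\|\ge1 .
\]
\end{theorem}
\begin{proof}
Take the data \eqref{L}--\eqref{C}. Regularity and uniqueness are given by Lemma \ref{reg}.

\medskip\noindent
\emph{Step 1: $p_k$ stays bounded.} Let $\hat p_k=p_k/|p_k|$, with $\hat p_k=1$ if $p_k=0$. For $|u|=1$ define
\[
 \Phi(x,u)=\max\big(|x|,\tfrac12\big)-\re(x\bar u)\ge0,\qquad \Phi_k=\Phi(x_k,\hat p_k).
\]
We prove by induction that $|p_k|+\Phi_k\le Q+4$ for $k\ge k_0$. This holds at $k_0$. If it holds up to $k$, then Proposition \ref{red} applies and $\Phi_k,\Phi_{k+1}\le3$. If $|p_k|<Q$, then $|p_{k+1}|\le Q+1$ and we are done.

Suppose that $|p_k|\ge Q$, and write $u=\hat p_k$. By \eqref{prec},
\begin{equation}\label{dp}
 |p_{k+1}|-|p_k|=-\theta B_k\re(x_k\bar u)+O(\eta\theta)\le\theta B_k\big(\Phi_k-\tfrac12\big)+O(\eta\theta).
\end{equation}
Put $x'=(1-\nu_k)x_k$ and $t=\theta\tau_k\sigma_k|p_k|$, so that $x_{k+1}=x'+tu+O(\theta^2)$. If $\nu_k>0$, then $|x'|\ge\frac12$. So in all cases $\Phi(x',u)\le\Phi_k$. With $f=|x'|-\re(x'\bar u)$ we have $|x'+tu|^2=(|x'|+t)^2-2tf$. Therefore
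\[
 |x'+tu|-\re\big((x'+tu)\bar u\big)\le f-\frac{tf}{|x'|+t}\le\Big(1-\frac t3\Big)\Phi_k .
\]
Also $\frac12-\re((x'+tu)\bar u)\le\Phi_k-t\le(1-\frac t3)\Phi_k$. Since $|\hat p_{k+1}-u|\le2|p_{k+1}-p_k|/Q$, we obtain
\begin{equation}\label{dPhi}
 \Phi_{k+1}\le\Big(1-\frac t3\Big)\Phi_k+\frac{3K^2\theta}{Q}+O(\theta^2).
\end{equation}
Here $t/3\ge12K^3\theta\ge B_k\theta$ and $3K^2/Q\le B_k/4$. Adding \eqref{dp} and \eqref{dPhi} shows that $|p_k|+\Phi_k$ decreases. Hence Proposition \ref{red} applies for all $k\ge k_0$, and the iterates are bounded.

\medskip\noindent
\emph{Step 2: the angular momentum.} Define
\[
 V_k=\pm\im(\bar x_kp_k)+\tfrac14\eta c\kappa\,\re(\bar x_kp_k),\qquad T_k=|x_k|^2+|p_k|^2 .
\]
Then $|V_k|\le2|x_k||p_k|\le T_k$. From \eqref{xrec} and \eqref{prec},
\begin{align*}
 \bar x_{k+1}p_{k+1}={}&(1-\nu_k)\bar x_kp_k+\theta\tau_k\sigma_k|p_k|^2\\
 &-\theta B_k\big(1\mp i\eta c\kappa(1+e_k)\big)|x_k|^2+O\big(\theta^2\sqrt{T_k}+\theta^4\big).
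\end{align*}
As $\re(1+e_k)\ge\frac12$, it follows that
\[
 V_{k+1}\ge(1-\nu_k)V_k+\theta\eta c\kappa\Big(\frac{B_k}8|x_k|^2+\frac{\tau_k\sigma_k}4|p_k|^2\Big)-O\big(\theta^2\sqrt{T_k}+\theta^4\big).
\]
If $T_k\ge\eta^{3/2}$, the error is $O(\eta^{1/4})\,\theta\eta T_k$. So there is $c_1>0$, depending only on $K$, such that
\begin{equation}\label{dV}
 V_{k+1}\ge(1-\nu_k)V_k+c_1\theta\eta T_k\qquad\text{whenever } T_k\ge\eta^{3/2}.
\end{equation}

\medskip\noindent
\emph{Step 3: $V_k$ becomes and stays positive.} Both $x_k$ and $p_k$ move by $O(\theta)$ per iteration. Hence there is $t_0>0$, depending only on $K$, with $|x_k|\le\frac12$ and $|p_k|\ge\frac12$ for $k_0\le k\le k_1:=k_0+\lfloor t_0/\theta\rfloor$. On this range $\nu_k=0$. Since $V_{k_0}=O(\eta^2)$, inequality \eqref{dV} gives $V_{k_1}\ge c_1t_0\eta/8$.

Choose $v_0\in(0,c_1t_0/8]$, depending only on $K$, such that $v_0\nu_k\le c_1\theta/2$ for all $k$. Suppose that $V_k\ge v_0\eta$. Then $T_k\ge v_0\eta\ge\eta^{3/2}$, so \eqref{dV} applies. If $\nu_k=0$, then $V_{k+1}\ge V_k$. If $\nu_k>0$, then $T_k\ge\frac12$, and
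\[
 V_{k+1}\ge(1-\nu_k)v_0\eta+c_1\theta\eta/2\ge v_0\eta .
\]
Thus $V_k\ge v_0\eta$ for all $k\ge k_1$, and so
\[
 \|X^k-X^*\|\ge\sqrt2\,|x_k|\ge\epsilon_0:=\frac{v_0\eta}{2(Q+4)} .
\]

If $|x_k|\le\frac34$ for all large $k$, then \eqref{dV} makes $V_k$ unbounded, contrary to Step 1. Hence $\|X^k-X^*\|\ge\frac34\sqrt2>1$ infinitely often. Finally, if $x_k\to x_\infty$, then $|x_\infty|\ge\frac34$, and \eqref{prec} gives $\re(p_k\bar x_\infty)\to-\infty$. This again contradicts Step 1.
\end{proof}

\begin{remark}
The coefficient of $i\eta$ in \eqref{prec} has opposite signs in the two orders. Additional sweeps can make it small, through $\kappa$, but do not reverse it. The convergent sweep $y,Z,y$ of \cite{STY15} belongs to neither order, so the theorem does not apply to it.
\end{remark}

\subsection{Convergence of the SW-ADMM with vanishing tolerances}\label{sub43}

We return to an arbitrary regular problem. Step 1 below is the usual estimate for the semi-proximal ADMM \cite{FPST13,SP15}, except that we keep the complementarity term. Step 4 is in the spirit of the analysis of nonsummable absolute errors in \cite{Zas11}. The main point is boundedness under relative errors, which comes from a functional whose growth pays for the length of the trajectory.

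\begin{theorem}\label{pos}
Let \eqref{P} be regular. Run the SW-ADMM in order I with constant $\sigma,\varepsilon>0$ and $\tau\in(0,\frac{1+\sqrt5}2)$. Suppose that (C1) or (C2) holds with $\mu_k\to0$; this is the case if $m_k\to\infty$. Then the iterates are bounded, and their distance to the set of KKT points tends to zero.
\end{theorem}
\begin{proof}
The claim about $m_k$ is Lemma \ref{contr}. Dividing $X^k,b,\varepsilon,\xi^k$ by $\sigma$, we may assume that $\sigma=1$. In this proof the positive constants $c_j$ and those in $O(\cdot)$ may depend on the problem but not on $k$. We take $k$ large, drop the index $k$, mark the index $k+1$ by $+$, and write $\Delta Z=Z^+-Z$ and so on. Put
\[
 R=X+H^+,\qquad W=R-\Delta S,\qquad Y=W+\varepsilon\Delta Z-\xi^+ .
\]
The optimality conditions of the last $y$-step, the last $Z$-step and the $S$-step are
\begin{equation}\label{opt}
 W\in\LL,\qquad Y\in\NN,\ \ip Y{Z^+}=0,\qquad R\in\PSD,\ \ip R{S^+}=0 .
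\end{equation}
Let $\delta=\|H\|+\|H^+\|+\|\Delta Z\|+\|\Delta S\|$. Since $\Delta Z+\A^*\Delta y=H^+-H-\Delta S$, either criterion gives $\|\xi^+\|=o(1)(1+\delta)$.

\medskip\noindent
\emph{Step 1: the basic inequality.} Fix a KKT point $(Z^*,y^*,S^*,X^*)$ and put
\[
 \Phi=\tau^{-1}\|X-X^*\|^2+\varepsilon\|Z-Z^*\|^2+\|S-S^*\|^2 .
\]
By \eqref{opt} and $X^*-W\in\LL_0$,
\begin{align*}
 2\ip{X^*}{Z^++S^+}&\le2\ip{X^*-Y}{Z^+-Z^*}+2\ip{X^*-R}{S^+-S^*}\\
 &=2\ip{X^*-W}{H^+}+2\ip{\xi^+-\varepsilon\Delta Z}{Z^+-Z^*}-2\ip{\Delta S}{S^+-S^*}\\
 &=\Phi-\Phi^+-(2-\tau)\|H^+\|^2-\varepsilon\|\Delta Z\|^2-\|\Delta S\|^2\\
 &\qquad+2\ip{\Delta S}{H^+}+2\ip{\xi^+}{Z^+-Z^*}.
\end{align*}
The previous value of $R$ is $X+(1-\tau)H$. Complementarity at two consecutive iterations therefore gives $\ip{\Delta S}{H^+}\le(1-\tau)\ip{\Delta S}H$. The bound on $\tau$ says that $(1-\tau)^2<2-\tau$. Choose $\omega$ strictly between these numbers and put $\Psi=\Phi+\omega\|H\|^2$. Young's inequality yields
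\begin{equation}\label{fejer}
 \Psi^+\le\Psi-c_1\delta^2-2\ip{X^*}{Z^++S^+}+2\|\xi^+\|\,\|Z^+-Z^*\| ,
\end{equation}
where $c_1$ does not depend on the KKT point.

\medskip\noindent
\emph{Step 2: a functional that bounds the length.} With $Z^\circ,S^\circ$ from \eqref{circ}, put $\ell_0=\varepsilon\ip{Z^\circ}Z+\ip{S^\circ}S$. By \eqref{opt},
\begin{align}
 \Delta\ell_0&=\ip{Z^\circ}{Y+\xi^+}+\ip{S^\circ}R-\ip{Z^\circ+S^\circ}{\widehat X}\nonumber\\
 &\ge c_2(\|Y\|+\|R\|)-O(1+\|\xi^+\|).\label{ell}
\end{align}
Since $\Delta\ell_0=O(\delta)$, both $R$ and $X^+=R+(\tau-1)H^+$ are $O(1+\delta)$.

Conversely, let $\Xi=1+\|Y\|+\|R\|+\|X\|+\|H\|$. We have $H^+=R-X$ and
\begin{gather*}
 \Delta S-\varepsilon\Delta Z=R-Y-\xi^+,\qquad \Pi_{\LL_0^\perp}(\Delta S)=\Pi_{\LL_0^\perp}(R-\widehat X),\\
 \Pi_{\LL_0}(\Delta Z+\Delta S)=\Pi_{\LL_0}(H^+-H).
\end{gather*}
These linear equations determine $\Delta Z$ and $\Delta S$. Hence $\delta=O(\Xi+\|\xi^+\|)$, and so $\delta=O(\Xi)$. Also $\|X^+\|\le|1-\tau|\,\|X\|+\tau\|R\|$. By \eqref{ell}, for $c_4\ll c_3\ll c_2$ the increment of $\ell_0-c_3\|X\|-c_4\|H\|$ is at least a positive multiple of $\Xi$ minus $O(1+\|\xi^+\|)$. A suitable positive multiple $\ell$ of this quantity therefore satisfies
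\begin{equation}\label{length}
 \Delta\ell\ge\delta-c_5,\qquad \ell=O(1+\Theta),\qquad\text{where }\Theta=\sqrt\Psi .
\end{equation}

\medskip\noindent
\emph{Step 3: boundedness.} Strict feasibility and the bound on $X^+$ give
\[
 \ip{X^*}{Z^++S^+}=\ip{\widehat X}{Z^++S^+}+\ip{X^*-\widehat X}{H^++C}\ge c_6\Theta^+-O(1+\delta).
\]
Insert this into \eqref{fejer}, and absorb the term $O(\delta)$ into $-c_1\delta^2$ at the cost of a constant. We find $\Theta_0\ge c_6$ such that, whenever $\Theta^+\ge\Theta_0$,
\[
 (\Theta^+)^2+A\Theta^+\le\Theta^2,\qquad A=c_6-\epsilon_k(1+\delta),
\]
where $0\le\epsilon_k\to0$. If $A\le0$, this gives $\Delta\Theta\le-A$. If $A>0$, then $A\le\Theta^+$, and it gives $\Delta\Theta\le-A/3$. In both cases $\Delta\Theta\le-c_6/3+\epsilon_k(1+\delta)$.

Fix $t>0$ so small that $t(1+c_5)\le c_6/3$ and $t|\ell|\le(1+\Theta)/2$. Once $\epsilon_k\le t$, inequality \eqref{length} shows that $\Theta-t\ell$ does not increase in any iteration with $\Theta^+\ge\Theta_0$. After any other iteration it is at most $2\Theta_0+1$. So $\Theta-t\ell$ is bounded above, and $\Theta$ is bounded. As $\A$ is surjective, all iterates are bounded.

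\medskip\noindent
\emph{Step 4: convergence.} Now $\xi^k\to0$. Let $\Psi_k^*$ be the minimum of $\Psi$ at iteration $k$ over all KKT points. The minimizers are bounded, so \eqref{fejer} gives
\[
 \Psi^*_{k+1}\le\Psi^*_k-c_1\delta_k^2+o(1).
\]
Along any subsequence with $\delta_k\to0$, every cluster point of the iterates is a KKT point by \eqref{opt}. Hence for each $\gamma>0$ there is $\gamma'>0$ such that, for large $k$, $\delta_k\le\gamma'$ implies $\Psi^*_{k+1}\le\gamma$. For large $k$ we thus have
\[
 \Psi^*_{k+1}\le\max\big(\gamma,\ \Psi^*_k-c_1\gamma'^2/2\big).
\]
So $\Psi^*_k\le\gamma$ eventually, and $\Psi_k^*\to0$.
\end{proof}

\section{Applications to the directly extended and inexact ADMMs}\label{sec5}

We say that a run \emph{solves} \eqref{P} if the distance from $X^k$ to the optimal set tends to zero. The first consequence concerns the direct extension with adaptive parameters.

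\begin{coroll}\label{direct}
Let $I_1\subset(0,\infty)$ and $I_2\subset(0,2)$ be compact. There is a regular DNNSDP of order $20$ with rational data that the directly extended ADMM, started from zero, does not solve. This holds in both orders $Z\to y\to S$ and $y\to Z\to S$, and for every rule that selects $\sigma_k\in I_1$ and $\tau_k\in I_2$.
\end{coroll}
\begin{proof}
Apply Theorem \ref{main} in case (B1) with $m_k=1$, $\varepsilon_k=0$, a large $K$ and a rational $C\in\mathcal C$.
\end{proof}

This includes $\tau=1$ and $\tau=1.618$, and every residual balancing rule with a lower and an upper bound on $\sigma$. The second consequence determines how much inner work the method of \cite{SP15} needs.

\begin{coroll}\label{sharp}
Consider the SW-ADMM in order I with constant $\sigma,\varepsilon>0$ and $\tau\in(0,\frac{1+\sqrt5}2)$.
\begin{description}
\item[(a)] Let $\{m_k\}$ be a prescribed nondecreasing sequence. The method solves every regular DNNSDP if and only if $m_k\to\infty$.
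\item[(b)] Let $\{\mu_k\}$ be a prescribed nonincreasing positive sequence. Every run that satisfies (C2) on a regular DNNSDP solves it if and only if $\mu_k\to0$.
\end{description}
When either condition fails, there is a counterexample of order $20$.
\end{coroll}
\begin{proof}
Sufficiency is Theorem \ref{pos}. If $\{m_k\}$ is bounded, it is eventually constant. The parameters are then $K$-bounded and satisfy (B1) for large $K$, so Theorem \ref{main} applies. If $\mu_k\ge\mu>0$, choose $m$ with $\Gamma\pi^m\le\mu$ and take $m_k=m$. By Lemma \ref{contr} this run satisfies (C2) on every problem. By Theorem \ref{main} it fails on a regular problem of order $20$.
\end{proof}

\begin{remark}
Part (b) answers the question of \cite{SP15}: no constant tolerance in (C2), however small, guarantees convergence. The errors in the failing run are produced by alternating minimization itself. That run uses a fixed number of sweeps, which may exceed the first number at which (C2) is met.
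\end{remark}

\section{Conclusion}\label{sec6}

The structure of DNNSDPs does not make the directly extended ADMM convergent, and neither does any adaptation of the penalty parameter and the step-size within compact ranges. For the inexact proximal ADMM with monotone schedules, the exact requirement on regular problems is that the number of sweeps tends to infinity, or that the relative tolerance tends to zero.

Our examples depend on the parameter range, are ill-conditioned, and are analyzed in exact arithmetic. They are therefore compatible with the good performance reported in \cite{WGY10,STY15,SP15}. We have not treated restarts, or a number of sweeps that keeps changing in the presence of a positive proximal term. It is also open whether a single DNNSDP can defeat every fixed number of sweeps, and whether failure occurs within the standard combinatorial relaxations.

\end{document}
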